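# The length of credible intervals and bootstrap confidence intervals at equal coverage in monotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credible intervals for a monotone regression function need a correction of their level, and smoothed bootstrap intervals do not. We ask which are shorter once the correction has been made. At high confidence levels, the likelihood ratio, credible, smoothed bootstrap and basic bootstrap intervals with the same true coverage have lengths in the proportion 0.837… : 0.923… : 1 : 1.618…, where the last number is the golden ratio. The same constants govern simultaneous bands at any fixed level. They come from three extremal problems for convex minorants, which we solve exactly. The solutions also give the tail exponents of the Bayes–Chernoff distribution and of the limit law of the likelihood ratio statistic.

## 1. Introduction

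Several confidence intervals are available for the value of a monotone function at a point. Their lengths have the same order, so a comparison has to be made at the level of constants. We make such a comparison in the model
$$Y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n .$$
The $X_i$ are i.i.d. with a continuous positive density $g$ on $[0,1]$. The errors are i.i.d., centered, sub-Gaussian with variance $\sigma_0^2>0$, and independent of the $X_i$. The function $f_0:[0,1]\to\mathbb R$ is nondecreasing, with a continuous positive derivative near a compact interval $I\subset(0,1)$ of positive length. We write $\hat f_n$ for the monotone least squares estimator (LSE), the slope of the greatest convex minorant of the cusum diagram of the data.

Chakraborty and Ghosal [5] construct credible intervals by isotonizing draws from a conjugate posterior. The limiting coverage is determined by the Bayes–Chernoff variable
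$$Z_B=\mathbb P\bigl(\operatorname{argmin}_t\{W_1(t)+W_2(t)+t^2\}\le0\bigm|W_1\bigr),$$
where $W_1,W_2$ are independent two-sided Brownian motions. They correct the level with a simulated table of its distribution. Groeneboom and Jongbloed [11] identify these intervals as percentile bootstrap intervals. They recommend instead a smoothed bootstrap, which is consistent and needs no correction.

That recommendation is based on coverage. After the correction, however, both methods have the right limiting coverage. Which interval is then shorter, and by how much?

Two other methods belong in the comparison. Reflecting the percentile interval in the LSE gives the basic bootstrap interval. Bootstraps of this kind are inconsistent [14]. For Chernoff's mode estimator, Léger and MacGibbon [12] found by simulation that basic intervals undercover while percentile intervals overcover. The other method is the likelihood ratio interval of Banerjee and Wellner [2, 3, 4], whose critical values come from simulations of a limit variable $\mathbb D$.

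The tail of Chernoff's distribution is known from [10], and the width of the corresponding band around the LSE from [9]. To our knowledge, the tail exponents of $Z_B$ and $\mathbb D$ have not been determined, and lengths have been compared only by simulation. We borrow Bahadur's idea [1] of comparing procedures as the error probability tends to zero, and obtain exact constants for all four methods.

Section 2 states the results. In Section 3 we reduce them to extremal problems, which are solved in Section 4. The approximation of the cusum diagrams is deferred to the Appendix.

## 2. Four confidence intervals

Divide $[0,1]$ into $J$ equal bins, where $n^{1/3}\ll J\ll n^{2/3}$. Let $n_j$ and $\bar Y_j$ be the number and the mean of the responses in bin $j$. For fixed $\nu\ge0$, draw independently
$$\theta_j\sim N\Bigl(\frac{n_j\bar Y_j}{n_j+\nu},\frac{\hat\sigma_n^2}{n_j+\nu}\Bigr),\qquad 
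\hat\sigma_n^2=\frac1n\sum_j\Bigl\{\sum_{X_i\in\text{bin }j}(Y_i-\bar Y_j)^2+\frac{\nu n_j\bar Y_j^2}{n_j+\nu}\Bigr\}.$$
Let $f_n^*$ be the isotonic regression of the $\theta_j$ with weights $n_j$. For $\nu>0$ this is the projection-posterior of [5], and for $\nu=0$ it is the bootstrap of [11, Section 3.1]. We write $\Pi$ for probability given the data, and $Q_u$ for the $u$-quantile of $f_n^*(t_0)$ under $\Pi$.

For $0<u<1/2$ we consider the following intervals $\mathrm{CI}_M(t_0,u)$.

- **Credible, or percentile** ($M=C$): $[Q_u,Q_{1-u}]$.
- **Basic** ($M=B$): $[2\hat f_n(t_0)-Q_{1-u},\,2\hat f_n(t_0)-Q_u]$.
- **Wald** ($M=W$): $\hat f_n(t_0)\pm z_u\{4\sigma_0^2f_0'(t_0)/(ng(t_0))\}^{1/3}$, where $z_u$ is the upper $u$-quantile of Chernoff's distribution.
- **Likelihood ratio** ($M=L$): the set of $\theta$ for which the constraint $f(t_0)=\theta$ raises the minimal residual sum of squares by at most $2\hat\sigma_n^2\log(1/u)$.

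The constraint means that fitted values are at most $\theta$ where $X_i\le t_0$, and at least $\theta$ elsewhere. The Wald interval stands for the smoothed bootstrap. For fixed $u$, their endpoints differ by $o_P(n^{-1/3})$ under the conditions of [11, Corollary 4.1].

One of the constants needs some notation. Let $p\in(1/\sqrt3,1)$ and $b,m>0$ solve
$$b=\frac{(1-p)(3p-1)}{4p},\qquad (m+2b)(3m+2b)=1,\qquad 2m^2(m+2b)=p(1-p^2).\tag{2.1}$$
By the first two equations, $b$ decreases and $m$ increases with $p$. The left side of the third equation is $2m^2/(3m+2b)$ and so increases, while its right side decreases. The two sides cross between $p=0.80$ and $p=0.81$. Thus there is a unique solution, $p\approx0.80978$, $b\approx0.08394$, $m\approx0.46814$. Define $\kappa_M$ by the following table.

| $M$ | $\kappa_M$ | value | $\kappa_M^{-1/3}$ |
|---|---|---|---|
| $L$ | $1/(4^{1/3}-1)$ | 1.7024 | 0.837 |
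| $C$ | $\frac34+\frac12\log\frac pm+\frac{2b}{3m}+\frac1{12p^2}$ | 1.2706 | 0.923 |
| $W$ | $1$ | 1 | 1 |
| $B$ | $\sqrt5-2$ | 0.2361 | $(1+\sqrt5)/2$ |

**Theorem 2.1.** *Let $t_0\in I$, and let $u_n\to0$ with $\log(1/u_n)=O(n^{1/3})$. For each of the four methods,*
$$\alpha_n:=\mathbb P\{f_0(t_0)\notin \mathrm{CI}_M(t_0,u_n)\}=u_n^{\kappa_M+o(1)},\tag{2.2}$$
*and the half-length of the interval is*
$$\Bigl\{\frac{6\sigma_0^2f_0'(t_0)}{\kappa_M\,g(t_0)}\,\frac{\log(1/\alpha_n)}{n}\Bigr\}^{1/3}\{1+o_P(1)\}.\tag{2.3}$$

The last column of the table therefore gives the relative lengths at equal true coverage. Since $u_n$ may decrease arbitrarily slowly, the conclusions also hold when first $n\to\infty$ and then $u\to0$. In that form they apply to the smoothed bootstrap itself, and the corrected credible interval is about 7.7% shorter.

Small pointwise error probabilities arise at ordinary confidence levels as soon as the intervals are combined into a band.

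**Theorem 2.2.** *For each of the four methods and $\beta>0$,*
$$\mathbb P\{f_0(\tau)\in \mathrm{CI}_M(\tau,n^{-\beta})\text{ for all }\tau\in I\}\longrightarrow
\begin{cases}1,&\beta>1/(3\kappa_M),\\ 0,&\beta<1/(3\kappa_M).\end{cases}$$
*If $u_n$ is chosen so that the simultaneous coverage stays away from 0 and 1, the half-width of the band at $t_0\in I$ is*
$$\Bigl\{\frac{2\sigma_0^2f_0'(t_0)}{\kappa_M\,g(t_0)}\,\frac{\log n}{n}\Bigr\}^{1/3}\{1+o_P(1)\}.$$

For $M=W$ this is the leading term in [9]. The credible and likelihood ratio bands are narrower, and they require no estimate of $f_0'$ or $g$.

**Theorem 2.3.** *As $u\downarrow0$ and $x\to\infty$,*
$$\mathbb P(Z_B\le u)=u^{\kappa_C+o(1)},\qquad \mathbb P(\mathbb D>x)=\exp\Bigl\{-\frac{x\,(1+o(1))}{2(4^{1/3}-1)}\Bigr\}.$$

## 3. Non-coverage as a large deviation

### 3.1. Functionals of the cusum diagram

Put $q(t)=t^2/2$. Let $\Omega$ be the space of continuous $w:\mathbb R\to\mathbb R$ with $w(0)=0$ and $w(t)=o(|t|)$ at infinity, normed by $\sup_t|w(t)|/(1+|t|)$. Let $H\subset\Omega$ consist of the absolutely continuous $h$ with $\|h\|^2=\int h'^2<\infty$.

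A *diagram* is a continuous function $F$ with $F(0)=0$ that either belongs to $q+\Omega$ or is defined on a compact interval around 0. We write $f=F'$ when $F$ is absolutely continuous. Define
$$\Delta_F(y)=\min_{t\le0}\{F(t)-yt\}-\min_{t\ge0}\{F(t)-yt\}.$$
This function is continuous and nondecreasing, with limits $\pm\infty$. By the usual switch relation, its zeros are the slopes of the supporting lines at 0 of the greatest convex minorant of $F$. For any zero $S$, put
$$D(F,x)=2\int_S^x\Delta_F(y)\,dy .$$

If $F$ is Lipschitz on a compact interval, then
$$D(F,x)=\min_{\phi\uparrow,\ \phi(0)=x}\int(f-\phi)^2-\min_{\phi\uparrow}\int(f-\phi)^2.\tag{3.1}$$
This follows from the classical decomposition of isotonic regression over level sets. If $\phi$ crosses level $y$ at $U(y)$, Fubini's theorem writes $\int(f-\phi)^2$ as a constant plus $2\int\{F(U(y))-yU(y)\}\,dy$, taken over a large compact range of levels. The levels can be treated separately, because the smallest minimizer is nondecreasing in $y$. The constraint requires $U(y)\le0$ for $y<x$ and $U(y)\ge0$ for $y>x$. It raises the integrand by $|\Delta_F(y)|$ between $S$ and $x$, and has no effect at other levels.

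The same computation applies to the criterion $\int\phi^2-2\int\phi\,dF$. With Brownian scaling, it shows that the variable $\mathbb D$ of [3] has the law of $D(q+W_1,0)$.

The cost of raising the slope at 0 to $x$ is
$$\rho(F,x)=\inf\{\|k\|^2:k\in H,\ \Delta_{F+k}(x)\le0\}.$$
Clearly $\rho(q+h,x)^{1/2}$ is 1-Lipschitz in $h\in H$. The rescaling $(F,x)\mapsto(c^2F(\cdot/c),cx)$ preserves $q$ and multiplies $\|F-q\|^2$, $\rho$ and $D$ by $c^3$.

We will often use the following inequality. Suppose that $s$ minimizes $F(t)-xt$, and that $\phi\ge0$ is bounded and nonincreasing on $[s,\infty)$, with bounded support. Since $\phi$ is a mixture of indicators of intervals $[s,t]$,
$$\int_s^\infty\phi\,(f-x)\ge0.\tag{3.2}$$

**Lemma 3.1.** *Let $F\in q+H$.*

*(a) If $\Delta_F(x)\le0$, there are $k\in H$ of arbitrarily small norm with $\Delta_{F+k}(x)<0$.*

*(b) We have $\rho(F,x)\le\int_0^\infty(x-f)_+^2$, with equality if $f$ is nondecreasing. In particular $\rho(q,x)=x_+^3/3$.*

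*Proof.* (a) The choice $k'=\eta a^{-1/2}1_{[-a,0]}$ has norm $\eta$. It lowers $F(-a)$ by $\eta\sqrt a$ and changes nothing on $[0,\infty)$. Take $-a$ to be a negative minimizer of $F(t)-xt$ if there is one. Otherwise 0 is a minimizer. Then any small $a$ will do, since $F(-a)+xa=o(\sqrt a)$ by Cauchy–Schwarz.

(b) The choice $k'=(x-f)_+1_{[0,\infty)}$ gives the upper bound. Now let $f$ be nondecreasing, and let $s\le0$ minimize $F(t)+k(t)-xt$. Applying (3.2) to $F+k$ with $\phi=(x-f)_+$ gives $\int_s^\infty\phi k'\ge\int_s^\infty\phi^2$. Hence $\|k\|^2\ge\int_0^\infty\phi^2$. ∎

In Section 4 we prove that
$$\kappa_C=\inf_h\frac{\|h\|^2}{\rho(q+h,0)},\qquad
\kappa_B=\inf_{\substack{h,\ x>0\\ \Delta_{q+h}(x)\le0}}\frac{\|h\|^2}{\rho(q+h,2x)},\qquad
\kappa_L=\inf_h\frac{\|h\|^2}{D(q+h,0)},\tag{3.3}$$
where $h\in H$ and the denominators are required to be positive.

### 3.2. The local processes

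Write $F_n\rightsquigarrow F$ if the domains of the diagrams $F_n$ exhaust $\mathbb R$, $F_n\to F$ locally uniformly, and
$$\lim_{K\to\infty}\liminf_n\inf_{|t|\ge K}F_n(t)/|t|=\infty.$$
For bounded $y$, the minima defining $\Delta_{F_n}(y)$ are then attained in a fixed compact set. Hence $\Delta_{F_n}\to\Delta_F$ locally uniformly. Consequently the zeros of $\Delta_{F_n}$ are bounded, their limit points are zeros of $\Delta_F$, and $D(F_n,x)\to D(F,x)$.

For $\tau\in I$, possibly depending on $n$, put
$$\ell=2\log(1/u_n),\qquad \delta=\Bigl\{\frac{\sigma_0^2f_0'(\tau)\ell}{ng(\tau)}\Bigr\}^{1/3},\qquad N=\frac{\sigma_0^2\ell}{\delta^2}=\frac{ng(\tau)\delta}{f_0'(\tau)}.$$
Number the observations in increasing order of $X_i$, with $i=1$ the first to the right of $\tau$. Let $F_n$ be the diagram with slope $\{Y_i-f_0(\tau)\}/\delta$ on $((i-1)/N,i/N]$. Extend the errors to a doubly infinite i.i.d. sequence, and let $w_n\in\Omega$ have slope $\varepsilon_i/\delta$ on these intervals. The law of $w_n$ given the design does not depend on the design.

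From now on, function values and quantiles are measured from $f_0(\tau)$ in units of $\delta$. Then $\hat f_n(\tau)$ becomes a zero $S_n$ of $\Delta_{F_n}$. Likewise $f_n^*(\tau)$ becomes a zero $S_n^*$ of $\Delta_{F_n^*}$, where $F_n^*$ is obtained by replacing each $Y_i$ by the $\theta_j$ of its bin. By (3.1), the likelihood ratio interval is $\{x:D(F_n,x)\le\hat\sigma_n^2/\sigma_0^2\}$. Since $z_u^3\sim\frac32\log(1/u)$ by [10], the Wald interval is $S_n\pm\{3^{1/3}+o(1)\}$.

The next lemma is proved in the Appendix.

**Lemma 3.2.** *(a) Both $w_n$ and $\ell^{-1/2}W_2$ satisfy the large deviation principle in $\Omega$ with speed $\ell$ and good rate function $\|h\|^2/2$.*

*(b) There are events $E_n$, not depending on $\tau$, with $\mathbb P(E_n^c)=o(u_n^A)$ for every $A$, such that the following holds along any sequence or subsequence of samples in $E_n$ for which $w_n\to w$ in $\Omega$. We have $\hat\sigma_n\to\sigma_0$ and $F_n\rightsquigarrow q+w$. Moreover, $F_n^*$ can be represented under $\Pi$ as $F_n^*[\ell^{-1/2}W_2]$, where $F_n^*[v_n]\rightsquigarrow q+w+v$ whenever $v_n\to v$ in $\Omega$.*

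We use part (a) in two forms. Let $\xi_n$ be either process, let $A_n\subset\Omega$, and note that $e^{-\ell/2}=u_n$.

- **(U)** If $\|h\|^2\ge c$ for every $h\in H$ that is a subsequential limit of points of $A_n$, then $\mathbb P(\xi_n\in A_n)\le u_n^{c+o(1)}$.
- **(L)** If every sequence tending to $h\in H$ eventually lies in $A_n$, then $\mathbb P(\xi_n\in A_n)\ge u_n^{\|h\|^2+o(1)}$.

Indeed, in (U) the sets $A_n$ eventually miss a neighborhood of the compact set $\{\|h\|^2\le c'\}$, for each $c'<c$. In (L) they eventually contain a fixed ball around $h$.

**Lemma 3.3.** *Along samples in $E_n$ with $w_n\to h\in H$, and for $x_n\to x$,*
$$\Pi(S_n^*\ge x_n)=u_n^{\rho(q+h,x)+o(1)}.$$

*Proof.* Let $F=q+h$, and consider perturbations $v_n\to k\in H$. If $S_n^*\ge x_n$ infinitely often, then $\Delta_{F+k}(x)\le0$, so (U) gives the upper bound. If $\Delta_{F+k}(x)<0$, then $S_n^*>x_n$ eventually. The lower bound follows from (L) and Lemma 3.1(a). ∎

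Lower tails are treated by reflection, since $\Delta_{F(-\,\cdot)}(y)=-\Delta_F(-y)$.

*Proof of Theorem 2.1.* Consider samples in $E_n$ with $w_n\to h\in H$, and put $F=q+h$. We associate a condition on $F$ with each method.

| $M$ | Failure to cover | Condition |
|---|---|---|
| $C$ | $Q_{1-u_n}<0$ | $\rho(F,0)\ge1$ |
| $B$ | $Q_{1-u_n}<2S_n$ | $\Delta_F(x)\le0$ and $\rho(F,2x)\ge1$ for some $x>0$ |
| $W$ | $S_n>3^{1/3}+o(1)$ | $\Delta_F(3^{1/3})\le0$ |
| $L$ | $D(F_n,0)>\hat\sigma_n^2/\sigma_0^2$ | $D(F,0)\ge1$ |

In the first three rows, failure on the other side corresponds to the reflected condition.

The event $Q_{1-u}<x$ implies $\Pi(S_n^*\ge x)\le u$, and is implied by $\Pi(S_n^*\ge x)<u$. Lemmas 3.2 and 3.3 therefore give two implications. If the failure occurs infinitely often, the condition holds. If the condition holds with strict inequalities, the failure occurs for all large $n$. For the first implication in row $B$, take $x$ to be a limit point of $S_n$ along the failures. It is positive, since otherwise $\Delta_F(2x)\le0$ and $\rho(F,2x)=0$.

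By (3.3), Lemma 3.1(b) and rescaling, the infimum of $\|h\|^2$ under the condition is $\kappa_M$. It is the same under the strict condition: rescale with $c$ slightly above 1, and then apply Lemma 3.1(a) and the continuity of $\rho$ in $h$.

Apply (U) to the set of values of $w_n$ for which some sample in $E_n$ fails. Apply (L) to the set of values for which every such sample fails. As $\mathbb P(E_n^c)$ is negligible, (2.2) follows.

Finally, $w_n\to0$ in probability. Since $\rho(q,x)=x_+^3/3$, Lemma 3.3 gives $Q_{1-u_n}\to3^{1/3}$ and $Q_{u_n}\to-3^{1/3}$ in probability. Also $S_n\to0$, and the convex functions $D(F_n,x)$ tend to $|x|^3/3$. All four half-lengths are thus $3^{1/3}\delta\{1+o_P(1)\}$ in the original units. Together with (2.2), this is (2.3). ∎

*Proof of Theorem 2.2.* The preceding proof allows $\tau$ to vary with $n$, so its bounds are uniform over $I$.

If $|\tau'-\tau|\le n^{-1/3}$, then on $E_n$ the noise process at $\tau'$ is $c_n\{w_n(a_n+b_n\,\cdot)-w_n(a_n)\}$, with $a_n\to0$ and $b_n,c_n\to1$; see (A.2). It has the same limits in $\Omega$ as $w_n$. Hence (U) bounds the probability of a failure at some such $\tau'$ by $n^{-\beta\kappa_M+o(1)}$. A union bound over $O(n^{1/3})$ points $\tau$ settles the case $\beta\kappa_M>1/3$.

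If $\beta\kappa_M<1/3$, choose $h$ satisfying the strict condition, with $\beta\|h\|^2<1/3$. There is $\eta>0$ such that, for large $n$ and on $E_n$, coverage fails at every $\tau\in I$ whose noise process is within $2\eta$ of $h$ in $\Omega$. Choose $K$ so large that $|h(t)|\le\eta|t|$ for $|t|\ge K$, and that the bound (A.1) is $O(1/n)$.

Take $n^{1/3+o(1)}$ points of $I$, spaced $n^{-1/3}\log n$ apart. For designs satisfying (A.2), their local windows $[-K,K]$ involve disjoint sets of errors. The events
$$\sup_{|t|\le K}|w_n(t)-h(t)|/(1+|t|)\le\eta$$
at these points are then conditionally independent, and each has probability at least $n^{-\beta\|h\|^2+o(1)}$. With probability tending to 1, one of them occurs and none of the events in (A.1) does. The band then fails.

Since the bands are nested in $u$, coverage away from 0 and 1 forces $u_n=n^{-1/(3\kappa_M)+o(1)}$. The width follows from Theorem 2.1. ∎

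*Proof of Theorem 2.3.* For any $u_n\to0$, take $w_n=\ell^{-1/2}W_1$, $F_n=q+w_n$ and $F_n^*[v]=F_n+v$. Let $S_n^*$ be the largest zero of $\Delta_{F_n^*}$. By Brownian scaling, $\mathbb P(S_n^*\ge0\mid W_1)$ has the law of $Z_B$, and $\ell D(F_n,0)$ has the law of $\mathbb D$. The arguments for rows $C$ and $L$ apply unchanged. ∎

## 4. The three extremal problems

We now prove (3.3). Throughout, $F=q+h$, so that $\|h\|^2=\int\{f(t)-t\}^2\,dt$.

### 4.1. The basic interval

**Lemma 4.1.** *The second infimum in (3.3) equals $\sqrt5-2$.*

*Proof.* Let $\kappa=\sqrt5-2$, and rescale so that $x=1$. For $t\ge0$, define the convex function $L_t(y)=(y-t)^2-\kappa(2-y)_+^2$ and
$$f_*(t)=\begin{cases}1,&0\le t\le1+\kappa,\\ (t-2\kappa)/(1-\kappa),&1+\kappa\le t\le2,\\ t,&t\ge2.\end{cases}$$
Then $L_t'(f_*(t))=2\phi(t)$ with $\phi(t)=(1+\kappa-t)_+$, and
$$\int_0^\infty L_t(f_*(t))\,dt=\frac{1+\kappa^3}3-\kappa(1+\kappa)-\frac{\kappa(1-\kappa)^2}3=\frac{1-4\kappa-\kappa^2}3=0.$$
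Since $f_*=1$ where $\phi>0$, convexity gives $\int_0^\infty L_t(f(t))\,dt\ge2\int_0^\infty\phi(f-1)$.

As $\Delta_F(1)\le0$, the function $F(t)-t$ has a minimizer $s\le0$. Extend $\phi$ by the value $1+\kappa$ on $[s,0]$. On that interval,
$$(f-t)^2\ge f_+^2\ge4(f-1)_+\ge2\phi(f-1).$$
By Lemma 3.1(b) and (3.2),
$$\|h\|^2-\kappa\rho(F,2)\ge2\int_s^\infty\phi(f-1)\ge0 .$$

For equality, take $f=f_*$ on $[0,\infty)$ and $f(t)=t$ for $t<0$. Then $\Delta_F(1)=0$, and Lemma 3.1(b) holds with equality because $f$ is nondecreasing. ∎

### 4.2. The likelihood ratio interval

**Lemma 4.2.** *The third infimum in (3.3) equals $1/(4^{1/3}-1)$.*

*Proof.* This number $\kappa$ satisfies $(\kappa+1)^3=4\kappa^3$, or equivalently
$$3(\kappa-1)^2(\kappa+1)=4.\tag{4.1}$$
By continuity we may assume that $h'$ is bounded. Restrict $F$ to $[-A,A]$, with $A$ so large that $D(F,0)$ and the zeros of $\Delta_F$ are unchanged, and these zeros lie in $[-A,A]$.

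Let $\hat\phi$ be the unconstrained minimizer in (3.1). After a reflection if necessary, $\hat\phi(0-)=-c\le0$. Define
$$\phi(t)=\frac{t+\kappa\hat\phi(t)}{1+\kappa}\quad(t<0),\qquad \phi(0)=0,\qquad\phi(t)=\hat\phi(t)_+\quad(t>0).$$
This function is admissible in the constrained problem, so
$$\|h\|^2-\kappa D(F,0)\ge\int_{-A}^A\bigl\{(f-t)^2+\kappa(f-\hat\phi)^2-\kappa(f-\phi)^2\bigr\}\,dt.$$
For $t<0$, the integrand equals
$$(f-\phi)^2+\frac\kappa{1+\kappa}(t-\hat\phi)^2\ \ge\ \frac\kappa{1+\kappa}(t+c)_+^2 .$$
For $t>0$, put $\gamma=(-\hat\phi)_+\in[0,c]$. The integrand equals
$$(f-t+\kappa\gamma)^2+\kappa\gamma\{2t-(\kappa-1)\gamma\}\ \ge\ -\kappa c\{(\kappa-1)c-2t\}_+ .$$
Integrating and using (4.1), we obtain
$$\|h\|^2-\kappa D(F,0)\ge\kappa c^3\Bigl\{\frac1{3(1+\kappa)}-\frac{(\kappa-1)^2}4\Bigr\}=0.$$

For equality, let $t_1=(\kappa-1)/2$. Take $f(t)=(t-\kappa)/(1+\kappa)$ on $[-1,0]$, $f(t)=t-\kappa$ on $(0,t_1]$, and $f(t)=t$ elsewhere. On $(-1,t_1)$, the function $f+1$ is first positive and then negative, with integral
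$$\frac1{2(1+\kappa)}-\frac38(\kappa-1)^2=0.$$
Thus $\hat\phi=-1$ there, and $\hat\phi(t)=t$ elsewhere. The constrained minimizer is $f$ on the left and $f_+$ on the right, which is $\phi$. Every inequality above is then an equality. ∎

### 4.3. The credible interval

This problem is harder. The data must exclude every negative position of the posterior minimizer at once, and the resulting constraint is not convex. We first rewrite the problem in terms of the distribution of the slopes of the convex minorant. We then find a normalization of scale under which it becomes convex.

Let $\mathcal T$ be the class of nonzero, right-continuous, nonincreasing functions $T:[0,\infty)\to[0,\infty)$ with bounded support. Define
$$R_T=\int_0^\infty2\lambda T(\lambda)\,d\lambda,\qquad a_T(\lambda)=\frac1{\lambda^2}\int_\lambda^\infty2vT(v)\,dv,\qquad \Lambda(\lambda,a)=\int_0^a(\lambda/2-s)_+\,ds,$$
and
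$$\mathcal E(T)=\frac{T(0)^3}3+\int_0^\infty\bigl\{T(\lambda)^2+\Lambda(\lambda,a_T(\lambda))\bigr\}\,d\lambda .$$
Note that
$$T=-a_T-\tfrac12\lambda a_T'\quad\text{a.e.}\tag{4.2}$$

**Lemma 4.3.** *The first infimum in (3.3) equals $1+\inf_{T\in\mathcal T}\mathcal E(T)/R_T$.*

*Proof.* Each $T\in\mathcal T$ has the form $T(\lambda)=|\{\psi>\lambda\}|$, where $\psi\ge0$ is bounded and nonincreasing on $(0,\infty)$, with support $[0,T(0)]$. We have $R_T=\int\psi^2$.

For $a>0$, let $\lambda=\lambda(a)$ be the unique solution of $a_T(\lambda)=a$, that is, of
$$\lambda^2a+\int(\psi\wedge\lambda)^2=R_T.\tag{4.3}$$
Put $y(a)=\lambda a-\int(\psi-\lambda)_+$. By (4.2), $dy=\lambda\,da+(a+T)\,d\lambda=\frac12\lambda\,da$. Also $y(0+)=0$, so
$$y(a)=\tfrac12\int_0^a\lambda(s)\,ds.$$
With $\chi(a)=(\lambda(a)/2-a)_+$, Fubini's theorem gives
$$\int_0^{T(0)}(\psi+t)^2\,dt+\int_0^\infty\chi^2=R_T+\mathcal E(T).\tag{4.4}$$

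*From $T$ to $h$.* Take $f=-\psi$ on $(0,T(0)]$ and $f(t)=t$ beyond that interval. For $a>0$, take $f(-a)=-\max\{\lambda(a)/2,a\}$. Then $\|h\|^2$ equals (4.4), and $F(-a)\ge y(a)$.

Suppose that $-a\le0$ minimizes $F+k$. Let $\lambda=\lambda(a)$, with $\lambda(0)=\sup\psi$. Set $\phi=\lambda$ on $[-a,0]$ and $\phi=\psi\wedge\lambda$ on $(0,\infty)$. Then $\int\phi^2=R_T$ by (4.3), and (3.2) gives
$$\int\phi k'\ge-\int\phi f=\lambda F(-a)+\int\psi(\psi\wedge\lambda)\ge\lambda^2a+\int(\psi\wedge\lambda)^2=R_T.$$
Hence $\|k\|^2\ge R_T$, and so $\rho(F,0)\ge R_T$.

*From $h$ to $T$.* Let $R=\rho(F,0)>0$. By continuity we may assume that $h'$ is bounded. Let $\tilde F$ be the greatest convex minorant of $F$ on $[0,\infty)$. Put $\psi_0=(-\tilde F')_+$, and let $[0,t_1]$ be its support. Then $F(t)\ge-\int_0^t\psi_0$ for $t\ge0$, and the choice $k'=\psi_0$ shows that $\int\psi_0^2\ge R$.

Choose $\lambda_0$ such that $\psi=\psi_0\wedge\lambda_0$ satisfies $\int\psi^2=R$. Let $T$ correspond to $\psi$, and put $e=\int(\psi_0-\psi)\ge0$.

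On $[0,t_1]$, the function $-\psi_0$ is the isotonic projection of $f$. Therefore
$$\int_0^{t_1}(f+\psi_0)\psi_0=0,\qquad\int_0^{t_1}(f+\psi_0)t\,dt=-\int_0^{t_1}(F-\tilde F)\le0.$$
Writing $f-t=(f+\psi_0)-(\psi_0+t)$, we get
$$\int_0^\infty h'^2\ge\int_0^{t_1}(\psi_0+t)^2\,dt\ge\int_0^{t_1}(\psi+t)^2\,dt+2\lambda_0e.\tag{4.5}$$

Next fix $a>0$ and $0<\lambda<\lambda(a)$. Take $k'=\lambda$ on $[-a,0]$, $k'=\psi\wedge\lambda$ on $(0,\infty)$, and $k'=0$ elsewhere. By (4.3), $\|k\|^2<R$, so $\Delta_{F+k}(0)>0$. In particular,
$$F(-a)-\lambda a>\min_{t\ge0}(F+k)(t)\ge-\int(\psi-\lambda)_+-e .$$
Letting $\lambda\uparrow\lambda(a)$ gives $F(-a)\ge y(a)-e$.

Consequently $\int_0^a\{-h'(-s)-\chi(s)\}\,ds\ge-e$ for every $a$ in the support of $\chi$. Since $\chi$ is nonincreasing and at most $\lambda_0/2$,
$$\int_{-\infty}^0h'^2\ge\int\chi^2+2\int\chi(s)\{-h'(-s)-\chi(s)\}\,ds\ge\int\chi^2-\lambda_0e.$$
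Adding (4.5) and using (4.4) yields $\|h\|^2\ge R_T+\mathcal E(T)$, with $R_T=R$. ∎

**Lemma 4.4.** *We have $\inf_{T\in\mathcal T}\mathcal E(T)/R_T=\kappa_C-1$.*

*Proof.* We construct a candidate, verify the first order conditions, and then prove global optimality.

*The candidate.* With $p,b,m$ as in (2.1), define
$$T_*(\lambda)=\begin{cases}b,&0\le\lambda\le p,\\ (1-\lambda)(3\lambda-1)/(4\lambda),&p\le\lambda\le1,\\0,&\lambda\ge1.\end{cases}$$
This function is nonincreasing because $p>1/\sqrt3$. Write $R_*=R_{T_*}$ and $a_*=a_{T_*}$. Integration gives $R_*=p(1-p^2)/4$ and
$$a_*(\lambda)=\frac{R_*}{\lambda^2}-b\quad(\lambda\le p),\qquad a_*(\lambda)=\frac{(1-\lambda)^2}{2\lambda}\quad(p\le\lambda\le1).$$
The third equation of (2.1) says that $a_*(m)=m/2$.

Put $\mu(\lambda)=\int_0^\lambda v^{-2}\{v/2-a_*(v)\}_+\,dv$ and
$$\vartheta=\frac bp+\mu(p)=\frac12\log\frac pm+\frac bm-\frac{R_*}3\Bigl(\frac1{m^3}-\frac1{p^3}\Bigr)=\kappa_C-1.$$
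Let $\mathcal J(T)=\mathcal E(T)-\vartheta R_T$. We must show that $\mathcal J\ge0$ on $\mathcal T$ and $\mathcal J(T_*)=0$.

*The first variation.* The derivative of $\mathcal J$ at $T_*$ is
$$\mathcal L(V)=b^2V(0)+\int_0^\infty2\lambda\gamma(\lambda)V(\lambda)\,d\lambda,\qquad \gamma(\lambda)=\frac{T_*(\lambda)}\lambda+\mu(\lambda)-\vartheta .$$
We have $\gamma(p)=0$. On $(p,1)$,
$$(T_*/\lambda)'=-\lambda^{-2}\{1-1/(2\lambda)\}=-\mu'.$$
Thus $\gamma=0$ on $[p,1]$ and $\gamma\ge0$ on $[1,\infty)$.

On $(0,p)$, the function $\lambda^2\gamma'=(\lambda/2-a_*)_+-b$ is nondecreasing. Since $\gamma(0+)=\infty$ and $\gamma(p)=0$, it follows that $\gamma$ changes sign there at most once, from positive to negative.

Let $\Gamma(\lambda)=b^2+\int_0^\lambda2v\gamma(v)\,dv$. Integration by parts and (2.1) give
$$\Gamma(p)=b^2+bp-\int_m^p\Bigl(\frac\lambda2+b-\frac{R_*}{\lambda^2}\Bigr)d\lambda=\frac{(m+2b)(3m+2b)-1}4=0.$$
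Hence $\Gamma\ge0$ everywhere and $\Gamma=0$ on $[p,1]$. For $T\in\mathcal T$, we conclude that
$$\mathcal L(T)=\int\Gamma\,d(-T)\ge0=\mathcal L(T_*).\tag{4.6}$$

The rescaling $T\mapsto cT(\cdot/c)$ multiplies $\mathcal J$ by $c^3$. Differentiating at $c=1$ gives $3\mathcal J(T_*)=\mathcal L(T_*-\lambda T_*')$. The function $T_*-\lambda T_*'$ equals $b$ on $[0,p)$ and vanishes beyond 1. So $3\mathcal J(T_*)=b\,\Gamma(p)=0$.

*Global optimality.* For $T\in\mathcal T$, the equation $a_T(\lambda)=\lambda/2$ has exactly one root. Rescale $T$ so that this root is $m$. This does not change the sign of $\mathcal J(T)$. For both $a=a_T(\lambda)$ and $a=a_*(\lambda)$, we then have
$$\Lambda(\lambda,a)=\lambda^2/8\quad(\lambda\le m),\qquad \Lambda(\lambda,a)=(\lambda a-a^2)/2\quad(\lambda\ge m).$$
Put $V=T-T_*$ and $U=a_T-a_*$. Expanding the quadratic terms and using the convexity of $T(0)^3$, we obtain
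$$\mathcal J(T)\ge\mathcal J(T_*)+\mathcal L(V)+\int_0^\infty V^2-\frac12\int_m^\infty U^2 .$$
The normalization gives $U(m)=0$, and $U$ has bounded support. By (4.2) and integration by parts,
$$\int_m^\infty V^2=\int_m^\infty\Bigl(U+\frac\lambda2U'\Bigr)^2=\frac12\int_m^\infty U^2+\frac14\int_m^\infty\lambda^2U'^2 .$$
Together with (4.6), this proves $\mathcal J(T)\ge0$. ∎

## 5. Concluding remarks

At the same small nominal error probability, the four intervals have the same length to first order. They differ in how unusual a sample must be to make them fail. The percentile and basic intervals even have identical length for every sample, yet their error probabilities are about $u^{1.27}$ and $u^{0.24}$. After correction, the same inconsistent bootstrap improves on the consistent one when it is read as a percentile method, and loses by the golden ratio when it is reflected.

Tempering the posterior does not alter the comparison. If the variances of the $\theta_j$ are multiplied by $r>0$, the exponent in Lemma 3.3 becomes $\rho/r$. Then $\kappa_C$ and $\kappa_B$ are multiplied by $r$ and the nominal lengths by $r^{1/3}$, so the corrected lengths are unchanged.

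The constants are first order limits, and they do not rank pointwise intervals at the 95% level. Coverage here also refers to a fixed $f_0$, as it does in [5] and [11]. In the white noise model, Dümbgen [8] shows that the width corresponding to $\kappa=1$ is optimal for bands with guaranteed coverage over all monotone functions. The gains of the credible and likelihood ratio bands thus rely on the local linearity of $f_0$.

## Appendix

*Proof of Lemma 3.2(a).* For Brownian motion this is Schilder's theorem in $\Omega$ [7, Section 1.3].

For $w_n$ we use Mogulskii's functional moderate deviation theorem [13]. It concerns polygonal partial sums of centered i.i.d. variables with an exponential moment, with $N$ steps per unit time and divided by $\sigma_0\sqrt{N\ell}$. If $1\ll\ell\ll N$, they satisfy the large deviation principle with speed $\ell$ and rate $\frac12\int h'^2$, in the uniform norm on compact intervals. The theorem applies because $N\delta=\sigma_0\sqrt{N\ell}$ and $N\asymp n^{2/3}\ell^{1/3}$.

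The exponential maximal inequality for sub-Gaussian sums gives, for $K\ge1$,
$$\mathbb P\Bigl\{\sup_{|t|\ge K}|w_n(t)|/|t|>\eta\Bigr\}\le4e^{-c\eta^2K\ell}.\tag{A.1}$$
So the paths stopped at $\pm K$ are exponentially good approximations in $\Omega$. The stopping maps also converge to the identity uniformly on bounded subsets of $H$. The principle therefore extends to $\Omega$ by [6, Section 4.2]. ∎

*Proof of Lemma 3.2(b).* Put $\eta_n=(Jn^{-2/3})^{1/4}\to0$, and let $\bar\varepsilon_j$ be the mean error in bin $j$. Let $E_n$ be the event
$$\max_j|n_j/\mathbb En_j-1|\le\eta_n,\qquad\max_j|\bar\varepsilon_j|\le\eta_n,\qquad\Bigl|n^{-1}\sum\varepsilon_i^2-\sigma_0^2\Bigr|\le\eta_n .$$
The Chernoff and Bernstein inequalities give $\mathbb P(E_n^c)\le CJ\exp(-c\eta_n^2n/J)$. Since $\eta_n^2n/J\gg n^{1/3}$, this is $o(u_n^A)$ for every $A$.

On $E_n$, the within-bin mean square of the errors is $\sigma_0^2+O(\eta_n)$. That of the $f_0(X_i)$ is $O(1/J)$, because $f_0$ is monotone and bounded. The term of $\hat\sigma_n^2$ involving $\nu$ is $O(J/n)$. Hence $\hat\sigma_n\to\sigma_0$.

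The first condition in $E_n$ implies, uniformly over intervals $G\subset[0,1]$,
$$\#\{i:X_i\in G\}=\{1+O(\eta_n)\}\,n\int_Gg+O(n/J),\tag{A.2}$$
and $n/J=o(N)$. The design point with index $\lceil Nt\rceil$ is therefore $\tau+\{t+o(1)\}\delta/f_0'(\tau)$, locally uniformly in $t$. Thus $F_n-w_n\to q$ locally uniformly. The function $F_n-w_n$ is convex, and $|w_n(t)|\le C(1+|t|)$. This gives the growth condition, so $F_n\rightsquigarrow q+w$.

Finally, let $[s_{j-1},s_j]$ be bin $j$ on the local time scale. Its length $n_j/N$ tends to 0 uniformly in $j$. With $v=\ell^{-1/2}W_2$, the increment of $F_n^*$ over this bin can be represented as
$$F_n(s_j)-F_n(s_{j-1})-\frac{\nu\bar Y_j}{(n_j+\nu)\delta}(s_j-s_{j-1})+v(\omega_n(s_j))-v(\omega_n(s_{j-1})).$$
Here $\omega_n(0)=0$, and $\omega_n$ has slope $\hat\sigma_n^2n_j/\{\sigma_0^2(n_j+\nu)\}$ on bin $j$. These slopes tend to 1 uniformly. The shrinkage term has slope $O(J/(n\delta))=o(1)$, also uniformly. Define $F_n^*[v]$ from these increments by linear interpolation, with value 0 at 0. If $v_n\to v$ in $\Omega$, then $F_n^*[v_n]\to q+w+v$ locally uniformly, and the growth condition is inherited from $F_n$. ∎
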